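# Staggered PDO-eS²CNNs: Optimal Equivariance Error with Any Number of Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) are computed on a mesh of size $\rho$ with $N$ orientations per vertex, so their rotation equivariance is approximate. Shen et al. (2021) state the error $O(\rho)+O(N^{-2})$ for one layer. We show that their hidden layer lacks parallel transport and is not equivariant. After this is repaired, every smooth choice of reference directions still leaves an error term in $N$.

We remove this term by staggering the reference directions of nearby vertices. For a whole network with smooth activations and total differential order $D$, acting on $C^r$ signals with $r>D$, stencils of bounded size give the error $O(\rho^{r-D})$ for every $N\ge1$. We also determine the optimal trade-off between equivariance and accuracy. Among all schemes with approximation error at most $\eta$, the least equivariance error has exact order $\rho^r\eta^{-D/(r-D)}$.

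| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $G$ | $SO(3)$ | $\pi_R$ | action of a rotation $R$ |
| $\Omega,\rho$ | mesh vertices, mesh size | $\Gamma,N$ | nodes in $G$, orientations per vertex |
| $T,\widetilde T$ | exact and discrete networks | $D,r$ | total order, signal smoothness |
| $\varepsilon_{\rm eq}$ | equivariance error | $\varepsilon_{\rm ap}$ | approximation error |

*Table 1: Notation.*

## Introduction

Panoramic images, climate fields and sky maps are signals on the sphere, and a network that processes them should commute with rotations. PDO layers are attractive for this purpose because they are directional, local, and usable on irregular meshes. A computed network, however, sees finitely many positions and orientations. We ask how much equivariance this must cost.

Shen et al. (2021) introduced PDO-eS²CNNs and analyzed this error. Their Theorem 3 states the bound $O(\rho)$ for the input layer and $O(\rho)+O(N^{-2})$ for one hidden layer, and they leave better discrete equivariance as future work. Their bound does not vanish under mesh refinement when $N$ is fixed. It also does not pass through a deep network, since each second-order stencil can amplify earlier errors by $\rho^{-2}$.

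Our construction uses the freedom to choose the reference direction at each vertex. If these directions vary smoothly, the samples lie on $N$ smooth surfaces in $SO(3)$, and derivatives across the surfaces are invisible. Turning the directions by suitable angles of order $\rho$ produces three-dimensional clusters of samples. All derivatives can then be recovered without storing more orientations.

Our results are the following.

- We give a counterexample to the equivariance of the original hidden layer. For the repaired layers, we show that smooth reference directions force an error of order at least $N^{1-r}$ (Propositions 1 and 2).
- With staggered directions, a network of any depth has error $O(\rho^{r-D})$, uniformly in $N\ge1$ (Theorem 2).
- We find the optimal trade-off between equivariance error and approximation error. The lower bound covers all schemes, including nonlinear and nonlocal ones (Theorems 3 and 4).
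- Nearly the same rates hold when the rotated output must be interpolated from the stored output alone (Theorem 5).

After reviewing related work and notation, we define the continuous layers. We then describe their implementation and state the error bounds. All proofs are in the final section.

## Related Work

Harmonic spherical convolutions are exactly equivariant on band-limited signals (Cohen et al. 2018; McEwen 2026). Pointwise nonlinearities destroy the band limit, and Williamson et al. (2026) observe a residual error that grows as orientations are removed. Our lower bound applies to such methods whenever they approximate a PDO network on $C^r$ signals.

Other error analyses retain an orientation term. Fu et al. (2024) bound the error of deep planar networks by $O(\rho^2)+O(1/N)$ at fixed filter support. For spherical attention biases, Zhou et al. (2026) obtain a mesh term plus $O(N^{-2})$, with faster decay in $N$ for smoother biases. We know of no earlier bound for spherical PDO networks that is free of $N$, and of no earlier sharp trade-off between the two errors.

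Several of our tools are known. Parallel transport between vertices is standard in gauge equivariant CNNs (Cohen et al. 2019; de Haan et al. 2021), and Smets et al. (2023) build layers from left-invariant derivatives. Finzi et al. (2020) and Weijler and Hermosilla (2025) sample a few frames per point, varying from point to point. Polynomially exact stencils come from meshless approximation (Wendland 2005; Davydov and Schaback 2019). Low-pass filtering is a familiar aid to equivariance (Zhang 2019), and lower bounds from functions with equal samples are classical (Novak 1988).

## Prior Knowledge

### Parameterization of $\mathcal S^2$ and $SO(3)$

Let $n=(0,0,1)^T$, and let $Z(\cdot)$ and $Y(\cdot)$ be the rotations about the third and second axes. An element $g=Z(\alpha)Y(\beta)Z(\gamma)$ of $G=SO(3)$ is a *frame* over the point $gn$. Write $Z_j=Z(2\pi j/N)$, with indices modulo $N$.

With $E_{ij}$ the matrix units, put
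$$X_1=E_{13}-E_{31},\qquad X_2=E_{23}-E_{32},\qquad X_3=E_{21}-E_{12}.$$
Then $[X_1,X_2]=X_3$ and $Z(t)=\exp(tX_3)$. Declaring this basis orthonormal gives a bi-invariant metric on $G$. For $\xi=(x,t)\in\mathbb R^2\times\mathbb R$, define
$$H(x)=\exp(x_1X_1+x_2X_2),\qquad \kappa(\xi)=H(x)Z(t).$$
The frame $gH(x)$ is the parallel transport of $g$ along a great circle, and $x\mapsto gH(x)n$ gives normal coordinates at $gn$. The map $\kappa$ is a chart on $|\xi|\le1$. Conjugation by $Z(t)$ rotates $x$ through the angle $t$.

### Group Actions and Smoothness

Feature maps are vector-valued functions on $G$. We identify a spherical signal $s$ with the function $g\mapsto s(gn)$. Rotations act by $\pi_Rf(g)=f(R^{-1}g)$.

An element $V$ of the Lie algebra acts by $Vf(g)=\frac{d}{dt}f(g\exp tV)|_{t=0}$. We use the $C^k$ norm
$$\|f\|_k=\max_{j\le k}\ \sup_{g,\ |V_i|\le1}|V_1\cdots V_jf(g)|,$$
which is invariant under left and right translations.

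## Transported PDO-eS²CNNs

### Transported Differential Operators

The hidden layer of Shen et al., denoted $\Phi^{\rm E}$ here, differentiates in the base point while holding the Euler angle $\gamma$ fixed. A rotation shifts $\gamma$ by an amount that depends on the base point. Their equivariance proof treats this shift as a constant, and the conclusion fails.

**Proposition 1.** *There are smooth filter weights, a smooth $f$ and a rotation $R$ such that $\Phi^{\rm E}[\pi_Rf]\ne\pi_R\Phi^{\rm E}[f]$.*

Their discrete layer converges to $\Phi^{\rm E}$ in this example, so its equivariance error does not tend to zero either. Their input layer is unaffected.

The repair is to differentiate along transported frames, using $\partial_x^\alpha f(gH(x)Z_j)|_{x=0}$. We allow a slightly larger class of layers. A *left-invariant operator of order at most $d$* is a sum
$$\chi=\sum_{k\le d}\ \sum_{i_1,\dots,i_k} w_{i_1\dots i_k}X_{i_1}\cdots X_{i_k}$$
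with constant matrix coefficients. Let $\|\chi\|$ be the sum of their norms. A *layer* of order at most $d$ is
$$\Phi f(g)=\sum_{j=0}^{N-1}(\chi_jf)(gZ_j),\qquad \sum_j\|\chi_j\|\le W. \tag{1}$$

This includes the repaired hidden layer, with its factor $1/N$ absorbed into $\chi_j$. It also includes the original input layer, because $H(x)n=(x,\sqrt{1-|x|^2})^T+O(|x|^3)$.

### Equivariant Network Architectures

Let $\Phi_\ell$ have order at most $d_\ell$, and let $\sigma_\ell$ be smooth pointwise activations, which may include biases or be the identity. Put
$$T=\sigma_L\circ\Phi_L\circ\cdots\circ\sigma_1\circ\Phi_1,\qquad D=d_1+\dots+d_L .$$

**Theorem 1.** *For every $N\ge1$, $R\in G$ and $f\in C^D(G)$, we have $T\pi_Rf=\pi_RTf$.*

This standard fact shows that replacing an orientation integral by the sum in (1) costs no equivariance. The real dependence on $N$ arises because transported frames fall between the stored orientations.

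## Implementation

### Spherical Mesh and Discretization of $SO(2)$

Let $\Omega\subset\mathcal S^2$ be quasi-uniform: every point lies within $\rho$ of a vertex, and distinct vertices are at least $c_*\rho$ apart. Icosahedral meshes are examples. Choose a frame $g_P$ over each $P\in\Omega$. Features are stored as tables on the *nodes*
$$\Gamma=\{g_PZ_i:\ P\in\Omega,\ 0\le i<N\}.$$
For a spherical signal, $s|_\Gamma$ carries the same information as $s|_\Omega$.

Fix an integer $r>D$. Constants in upper bounds depend only on $r$, $L$, the $d_\ell$, $W$, the channel numbers and the activations. In particular, they do not depend on $\rho$ or $N$. We assume $\rho\le\rho_0$, where $\rho_0$ is also independent of $N$.

Shen et al. use the frames $g_P=Z(\alpha)Y(\beta)$. No choice of this kind can remove the orientation error.

**Proposition 2.** *Let $r\ge2$. Suppose that, over a fixed open cap, the $g_P$ are the values of a fixed smooth frame field. Then every approximation of the layer $f\mapsto(X_1f,X_2f)$ from the samples $f|_\Gamma$ has error at least $cN^{1-r}$ at some node, for some $f$ with $\|f\|_r\le1$. Here $c>0$ is independent of $\rho$ and $N$.*

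### Staggered Frames

Fix a degree $p$ and let $M=\binom{p+3}{3}$. Choose $M$ points $(\bar x_k,\bar t_k)\in\mathbb R^2\times\mathbb R$ of norm at most $1/4$, with distinct $\bar x_k$, on which interpolation by polynomials of degree at most $p$ is uniquely solvable. Generic points have this property. Put $\lambda=K\rho$, where $K$ is a large constant depending only on these points.

1. Choose a maximal $\lambda$-separated set of *centers* on the sphere. Assign each point to a nearest center, which divides the sphere into *cells*.
2. Choose any *base frame* $o$ over each center. Each vertex $P$ of its cell is $oH(x_P)n$ with $|x_P|\le\lambda$.
3. Let $P_k$ be a vertex nearest to $oH(\lambda\bar x_k)n$. Set $t_{P_k}=\lambda\bar t_k$, and set $t_P=0$ at the other vertices of the cell.
4. Define $g_P=o\kappa(x_P,t_P)$.

Lemma 1 below shows that this is well defined. The number of stored values is unchanged.

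### Estimation of Partial Derivatives

Let $B_{o,i}=\{o\kappa(\xi)Z_i:|\xi|\le2\lambda\}$. For a table $U$ on $\Gamma$, let $\Pi_{o,i}U$ be the function on $B_{o,i}$ that is a polynomial of degree at most $p$ in $\xi$ and equals $U$ at the $M$ nodes $g_{P_k}Z_i$. For $P$ in the cell of $o$, define
$$\widetilde\Phi U(g_PZ_i)=\sum_{j=0}^{N-1}(\chi_j\Pi_{o,i+j}U)(g_PZ_{i+j}). \tag{2}$$
Each term is a precomputable $M$-point stencil of radius $O(\rho)$. Replacing every $\Phi_\ell$ by $\widetilde\Phi_\ell$ gives the discrete network $\widetilde T$.

### Equivariance Error Analysis

As in the proof of Shen et al., we first compare the output for a rotated input with the rotated exact output.

**Theorem 2.** *Use staggered frames with $p=r-1$. For every $N\ge1$, every $f$ on $\mathcal S^2$ or $G$ with $\|f\|_r\le1$, every $R\in G$ and every $g\in\Gamma$,*
$$\big|\widetilde T[(\pi_Rf)|_\Gamma](g)-(\pi_RTf)(g)\big|\le C\rho^{r-D}. \tag{3}$$

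In particular, if $g$ and $R^{-1}g$ are both nodes, the computed outputs $\widetilde T[(\pi_Rf)|_\Gamma](g)$ and $\widetilde T[f|_\Gamma](R^{-1}g)$ differ by $O(\rho^{r-D})$.

With ReLU activations, the exact network need not be defined at a kink. The bound holds away from kinks.

**Corollary 1.** *Let the activations be ReLUs with biases. There is a constant $C_0$ such that (3) holds whenever all pre-activations of the exact network on $f$, at the frames $R^{-1}gZ_j$ for $0\le j<N$, have absolute value at least $C_0\rho$.*

Estimate (3) obtains equivariance from accuracy. To go further, we separate the two. A *scheme* consists of any map $\mathcal A$ from input samples $I$ to tables on $\Gamma$, together with a *continuation* $F_I$. The continuation is a function on $G$, determined by $I$, that represents the output when it has to be rotated. Define
$$\varepsilon_{\rm eq}=\sup_{\|f\|_r\le1}\ \sup_{R\in G}\ \max_{g\in\Gamma}\big|\mathcal A[(\pi_Rf)|_\Gamma](g)-F_{f|_\Gamma}(R^{-1}g)\big|,$$
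$$\varepsilon_{\rm ap}=\sup_{\|f\|_r\le1}\ \max_{g\in\Gamma}\big|\mathcal A[f|_\Gamma](g)-Tf(g)\big|.$$
The suprema are over spherical signals unless stated otherwise.

**Theorem 3.** *Let $N\ge1$, $\rho\le h\le1$ and $p=r+D-1$. There is a scheme $\widetilde T_h$, consisting of one linear input filter of radius $O(h)$ followed by $\widetilde T$, such that*
$$\varepsilon_{\rm eq}\le C\rho^rh^{-D},\qquad \varepsilon_{\rm ap}\le Ch^{r-D}.$$

For the converse, the network must really use $D$ derivatives. Let $\mathrm j(s)$ be the degree-$D$ Taylor polynomial of $x\mapsto s(H(x)n)$ at $0$. Layers only differentiate and move between frames over the same point. Hence $Ts(\mathrm{id})=\Lambda(\mathrm j(s))$ for a smooth function $\Lambda$.

We say that $T$ has *full order* if $D\ge1$ and $d\Lambda(\mathrm j(s_0))\varphi\ne0$ for some $s_0$ with $\|s_0\|_r<1$ and some homogeneous polynomial $\varphi$ of degree $D$. Examples are an input layer with a nonzero second-order part, and any $\tanh$ network with layers $X_1^{d_\ell}$ and $D\ge1$.

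**Theorem 4.** *Let $T$ have full order. There are $c_0,c>0$, depending only on $T,r,c_*$, such that the following holds for every choice of frames and every scheme. We have $\varepsilon_{\rm ap}\ge c\rho^{r-D}$, and for $\rho\le h\le1$,*
$$\varepsilon_{\rm ap}\le c_0h^{r-D}\quad\Longrightarrow\quad\varepsilon_{\rm eq}\ge c\rho^rh^{-D}.$$

Thus the rate in (3) is optimal. Moreover, for $C\rho^{r-D}\le\eta\le c_0$, Theorems 3 and 4 give
$$\boxed{\ \inf\{\varepsilon_{\rm eq}:\ \varepsilon_{\rm ap}\le\eta\}\asymp\rho^{r}\,\eta^{-D/(r-D)}\ }$$

The continuation in Theorem 3 is computed from the input samples. One may require it to use only the stored output. For this purpose we use the remaining freedom in the base frames.

**Theorem 5.** *In each case below, there are base frames and a linear interpolation $J$, using boundedly many table entries per value, such that the continuation $F_I=J(\mathcal AI)$ gives the stated bound.*

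*(a) Fix $0<\theta\le1/2$ and put $a=\rho\,(1+N^{-1}\rho^{-\theta})^{1/2}$. For spherical inputs, $\varepsilon_{\rm eq}\le Ca^{r-D}$ for $\widetilde T$, and $\varepsilon_{\rm eq}\le Ca^rh^{-D}$ for $\widetilde T_h$. Here $C$ and $\rho_0$ also depend on $\theta$.*

*(b) Put $\delta=\rho+(\rho^2/N)^{1/3}$. For arbitrary inputs on $G$, $\varepsilon_{\rm eq}\le C\delta^{r-D}$ for $\widetilde T$. Conversely, for the layer $X_1^D$ with $D\ge1$, all frames and all schemes satisfy $\varepsilon_{\rm eq}+\varepsilon_{\rm ap}\ge c\delta^{r-D}$.*

In (a), we have $a\le\sqrt2\rho^{1-\theta/2}$ even for $N=1$, and $a\le\sqrt2\rho$ once $N\ge\rho^{-\theta}$. The proof also shows that the pooled output $\int_GF_I$ is rotation invariant up to the same errors.

## Examples

Table 2 lists some cases for second-order layers. Every entry in the last column holds for all $N\ge1$.

| Setting | Shen et al. (2021) | This paper |
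|---|---|---|
| Hidden layer, $C^3$ features | $O(\rho)+O(N^{-2})$, as stated | $O(\rho)$, 10-point stencils |
| Hidden layer, $C^4$ features | same | $O(\rho^2)$, 20-point stencils |
| Hidden layer, $C^5$ features, output interpolated | not treated | $O(\rho^3+\rho^2/N)$ |
| $L$ layers, $C^r$ input, $r>2L$ | not treated | $O(\rho^{r-2L})$ |
| Input layer, $C^3$ input | $O(\rho)$ | $\varepsilon_{\rm eq}=O(\rho^{3-2\tau})$ and $\varepsilon_{\rm ap}=O(\rho^\tau)$, for $0<\tau\le1$ |

*Table 2: Equivariance errors.*

## Conclusions

Transported derivatives and staggered frames give PDO networks whose equivariance error vanishes under mesh refinement with any fixed number of orientations. For spherical inputs, the trade-off with approximation error is sharp up to constants.

The bounds are worst-case estimates for fixed weights, and we report no experiments. Stencil sizes and constants grow with $r$ and $D$. The input filter in Theorem 3 reads $O((h/\rho)^2)$ vertices per value, and ReLU networks are covered only away from their kinks.

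## Proof

### Continuous Layers and Smooth Frames

**Proof of Proposition 1.** Use Lebesgue measure on the orientation circle. Let the only nonzero filter weight be $\cos\gamma$, in front of $\partial/\partial x_2$. In Euler coordinates,
$$\Phi^{\rm E}f(Z(\alpha)Y(\beta))=\frac1{\sin\beta}\int_0^{2\pi}\cos\gamma\ \partial_\alpha f(\alpha,\beta,\gamma)\,d\gamma .$$
The transported layer
$$\Phi f(g)=\int_0^{2\pi}\cos\gamma\ \partial_{x_2}f(gH(x)Z(\gamma))\big|_{x=0}\,d\gamma$$
is equivariant, because it only multiplies $g$ on the right.

At $\gamma=0$ we have $\partial_\alpha=\sin\beta\,X_2+\cos\beta\,X_3$ and $\partial_\gamma=X_3$. Hence $\Phi f(Z(\alpha)Y(\beta))$ is given by the first formula with $\partial_\alpha-\cos\beta\,\partial_\gamma$ in place of $\partial_\alpha$. In particular, the two layers agree at $Y(\pi/2)$.

Take $g=R=Y(\pi/4)$ and $f=\psi\sin\gamma$, where $\psi$ is a spherical cutoff equal to $1$ near $gn$ and supported in a small cap. Both $f$ and $\pi_Rf$ are smooth and vanish near the poles. Then $\Phi^{\rm E}f(g)=0$, whereas
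$$\Phi^{\rm E}[\pi_Rf](Rg)=\Phi[\pi_Rf](Rg)=\Phi f(g)=-\int_0^{2\pi}\cos^2\gamma\,d\gamma=-\pi.\qquad\blacksquare$$

**Proof of Theorem 1.** Left translations commute with the $X_i$, with right multiplication by $Z_j$, and with pointwise maps. ∎

**Proof of Proposition 2.** Over the cap, let $\tau(g)\in\mathbb R/2\pi\mathbb Z$ be the angle from the given frame field to $g$. Then $X_3\tau=1$, and $|X_1\tau|^2+|X_2\tau|^2$ depends only on $gn$. This function cannot vanish identically, since $[X_1,X_2]=X_3$. It is therefore bounded below on a smaller cap.

Let $\psi$ be a cutoff supported in the large cap and equal to $1$ on the small one. For a small constant $c'$, the functions
$$f_\pm(g)=\pm c'N^{-r}\psi(gn)\sin(N\tau(g))$$
satisfy $\|f_\pm\|_r\le1$ and vanish on $\Gamma$. At nodes over the small cap, their exact outputs are opposite and have norm at least $cN^{1-r}$. Such nodes exist for small $\rho$. Any approximation gives the same answer for both functions, so it errs by at least $cN^{1-r}$ on one of them. ∎

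### Stencils and Error Propagation

**Lemma 1.** *For sufficiently large $K$, the vertices $P_1,\dots,P_M$ are distinct and belong to their cell. The points $(x_{P_k},t_{P_k})/\lambda$ admit unique interpolation of degree $p$, with uniformly bounded Lagrange coefficients.*

**Proof.** The interpolation matrix depends continuously on the points. Choose $\epsilon\in(0,1/8)$ so that moving each $\bar x_k$ by at most $\epsilon$ keeps its inverse uniformly bounded, and so that the $\bar x_k$ are more than $2\epsilon$ apart. Take $K\ge2/\epsilon$.

The vertex $P_k$ is within $\lambda/4+\rho<\lambda/2$ of the center, so it belongs to the cell. Normal coordinates are $2$-Lipschitz on a cap of radius $1$. Hence $|x_{P_k}/\lambda-\bar x_k|\le2/K\le\epsilon$, which proves the remaining claims. ∎

**Lemma 2.** *Let $\chi$ have order at most $d$, where $d<q\le p+1$. On $B_{o,i}$,*
$$|\chi\Pi_{o,i}U|\le C\|\chi\|\rho^{-d}\max|U|,\qquad |\chi\Pi_{o,i}[f|_\Gamma]-\chi f|\le C\|\chi\|\rho^{q-d}\|f\|_q .$$

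**Proof.** Work in the chart $\xi\mapsto o\kappa(\xi)Z_i$. The $X_j$ and the coordinate derivatives are linear combinations of each other with smooth coefficients. These coefficients do not depend on $o$. Their derivatives are bounded uniformly in $i$ and $N$, since $SO(2)$ is compact.

By Lemma 1, the interpolant is a polynomial in $\xi/\lambda$ with coefficients $O(\max|U|)$. This proves the first bound.

For the second, subtract from $f$ its Taylor polynomial of degree $q-1$ at $\xi=0$, which $\Pi_{o,i}$ reproduces. On $|\xi|\le2\lambda$, the derivatives of order $j\le d$ of the remainder are $O(\rho^{q-j}\|f\|_q)$. Apply the first bound to its values at the $M$ interpolation nodes. ∎

Define the mixed norm $\|f\|_{k,m}=\max_{j\le m}\|X_3^jf\|_k$. For spherical signals it equals $\|f\|_k$, because $X_3f=0$. Write $t_+=\max(t,0)$.

**Lemma 3.** *Let $D<r\le q\le p+1$, $\rho\le h\le1$ and $m\ge0$. Suppose that $\|f\|_{k,m}\le Bh^{-(k-r)_+}$ for all $k\le q$. Then, with $C$ also depending on $B,q,m$,*
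$$\|Tf\|_{k,m}\le Ch^{-(k+D-r)_+}\quad(k\le q-D), \tag{4}$$
$$\max_\Gamma\big|\widetilde T[f|_\Gamma]-Tf\big|\le C\rho^{q-D}h^{r-q}. \tag{5}$$
*Moreover, $T$ is Lipschitz from bounded subsets of $C^D$ to $C^0$, uniformly in $N$.*

**Proof.** Let $f_0=f$, $f_\ell=\sigma_\ell(\Phi_\ell f_{\ell-1})$ and $D_\ell=d_1+\dots+d_\ell$. We claim that
$$\|f_\ell\|_{k,m}\le Ch^{-(k+D_\ell-r)_+}\qquad(k\le q-D_\ell). \tag{6}$$

Commutation with $X_3$ does not increase the order of a left-invariant operator. Right translation by $Z_j$ commutes with $X_3$ and preserves our norms. Therefore $\|\Phi_\ell v\|_{k,m}\le CW\|v\|_{k+d_\ell,m}$.

By induction, $y=\Phi_\ell f_{\ell-1}$ satisfies $\|y\|_{k,m}\le Ch^{-(k-\mu)_+}$ with $\mu=r-D_\ell>0$. In particular, $y$ is bounded. By the chain rule, $V_1\cdots V_kX_3^j\sigma_\ell(y)$ is a sum of bounded derivatives of $\sigma_\ell$ times products of derivatives of $y$. Each product is bounded by $C\prod_i\|y\|_{k_i,m}$ with $\sum_ik_i=k$. Since $\sum_i(k_i-\mu)_+\le(k-\mu)_+$, we obtain (6), and hence (4).

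Let $e_\ell$ be the largest nodal error after layer $\ell$, so that $e_0=0$. Apply Lemma 2 to each term of (2), with smoothness $q-D_{\ell-1}>d_\ell$. By (6), the error before the activation is at most
$$C\rho^{-d_\ell}e_{\ell-1}+C\rho^{q-D_\ell}\|f_{\ell-1}\|_{q-D_{\ell-1}}\le C\rho^{-d_\ell}e_{\ell-1}+C\rho^{q-D_\ell}h^{r-q}.$$
Inductively, this is at most $C\rho^{q-D_\ell}h^{r-q}$, which is bounded because $h\ge\rho$. The exact and discrete pre-activations thus lie in a fixed bounded set, on which $\sigma_\ell$ is Lipschitz. So $e_\ell\le C\rho^{q-D_\ell}h^{r-q}$, proving (5).

Finally, each $\Phi_\ell:C^{k+d_\ell}\to C^k$ is bounded. By the chain rule, each $\sigma_\ell$ is Lipschitz on bounded subsets of $C^k$. Composition gives the last claim. ∎

**Proof of Theorem 2.** Apply (5) to $\pi_Rf$ with $q=r$ and $m=0$, and use Theorem 1. ∎

**Proof of Corollary 1.** Replacing $f$ by $\pi_Rf$, we may assume $R=\mathrm{id}$. The output at $g$ uses only nodes of its cell. These lie in the sets $B_{o,i}$, each of which has diameter $O(\rho)$ and contains a frame $gZ_j$.

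Suppose inductively that $f_{\ell-1}$ has bounded $C^{r-D_{\ell-1}}$ norm on these sets. The next pre-activation is then Lipschitz there, since $r-D_\ell\ge1$. For large $C_0$, each of its components has constant sign on each set. The ReLU acts there as a fixed affine map, so the induction continues.

The recursion for $e_\ell$, restricted to this cell, uses only these bounds and the Lipschitz property of the activation. It gives (3). ∎

### The Optimal Trade-off

Choose a smooth radial function $\omega$, compactly supported in the unit ball of the Lie algebra, with integral $1$ and vanishing moments of degrees $1,\dots,r-1$. A suitable linear combination of dilates of one radial bump has these properties. Define
$$S_hf(g)=\int\omega(V)f(g\exp(hV))\,dV .$$

**Lemma 4.** *The operator $S_h$ commutes with rotations and preserves spherical signals. For $0<h\le1$,*
$$\|S_hf\|_k\le Ch^{-k}\|f\|_0,\qquad \|S_hf\|_k\le Ch^{-(k-r)_+}\|f\|_r,\qquad \|S_hf-f\|_D\le Ch^{r-D}\|f\|_r .$$
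*The first bound holds for bounded measurable $f$.*

**Proof.** Clearly $S_h$ commutes with left translations. Since $\omega$ is radial, it also commutes with right translations. It therefore preserves spherical signals and commutes with the $X_i$.

Its convolution kernel is supported in a set of volume $O(h^3)$ and has $k$th derivatives $O(h^{-3-k})$. This gives the first bound. Moving $\min(k,r)$ derivatives onto $f$ gives the second.

For the third, let $v$ be a derivative of $f$ of order at most $D$. Expand $v(g\exp(hV))$ in $h$, with remainder $O(h^{r-D}\|f\|_r)$. The $j$th term is a homogeneous polynomial of degree $j$ in $V$, so all terms with $j\ge1$ integrate to zero. ∎

**Proof of Theorem 3.** For $I=s|_\Gamma$, define a spherical function $QI$ cell by cell through
$$QI(oH(x)n)=(\Pi_{o,0}I)(oH(x)).$$
Lemma 2 with $d=0$ gives $\|QI-s\|_0\le C\rho^r$. Set
$$v=S_hQI,\qquad \widetilde T_hI=\widetilde T[v|_\Gamma],\qquad F_I=Tv .$$
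The map $I\mapsto v|_\Gamma$ is linear and has radius $O(h)$. By Lemma 4 and $\rho\le h$, for $k\le r+D$,
$$\|v-S_hs\|_k\le C\rho^rh^{-k},\qquad \|v\|_k\le Ch^{-(k-r)_+}.$$
Apply Lemma 3 with $q=r+D$. Estimate (5) and the Lipschitz property give
$$\max_\Gamma|\widetilde T_hI-Tv|\le C\rho^rh^{-D},\qquad \|Tv-TS_hs\|_0\le C\rho^rh^{-D}. \tag{7}$$

The map $TS_h$ is exactly equivariant. Applying (7) to $\pi_Rs$ and to $s$ shows that both $\widetilde T_h[(\pi_Rs)|_\Gamma](g)$ and $F_I(R^{-1}g)$ are within $C\rho^rh^{-D}$ of $TS_hs(R^{-1}g)$. This bounds $\varepsilon_{\rm eq}$.

Finally, $\|TS_hs-Ts\|_0\le Ch^{r-D}$ by Lemmas 3 and 4. Since $\rho^rh^{-D}\le h^{r-D}$, the bound on $\varepsilon_{\rm ap}$ follows. ∎

**Proof of Theorem 4.** Fix $g\in\Gamma$, and abbreviate $\mathcal A[s|_\Gamma](g)$ to $\mathcal A(s)$. Write $\|s_0\|_r=1-2\mu$ and $v_0=\pi_gs_0$.

*Step 1: a detectable perturbation.* Let $\zeta$ be a smooth cutoff supported in the unit disc and equal to $1$ near $0$. For $0<h\le1$, define
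$$z(gH(x)n)=\tau h^r(\varphi\zeta)(x/h)\qquad(|x|\le h),$$
and $z=0$ elsewhere. Its Taylor polynomial at $x=0$ is $\tau h^{r-D}\varphi$. For a small fixed $\tau>0$, we have $\|z\|_r\le\mu$ and $\|z\|_0\le Ch^r$. By full order,
$$|T[v_0+z](g)-Tv_0(g)|=|\Lambda(\mathrm j(s_0)+\tau h^{r-D}\varphi)-\Lambda(\mathrm j(s_0))|\ge c_1h^{r-D}. \tag{8}$$

If $h=c_*\rho/2$, then $z$ vanishes on $\Omega$, because $\varphi(0)=0$. Thus $\mathcal A(v_0+z)=\mathcal A(v_0)$, and (8) gives $\varepsilon_{\rm ap}\ge c\rho^{r-D}$.

From now on, let $\rho\le h\le1$ and $\varepsilon_{\rm ap}\le c_0h^{r-D}$, where $c_0=c_1/4$. Then
$$|\mathcal A(v_0+z)-\mathcal A(v_0)|\ge c_1h^{r-D}/2. \tag{9}$$

*Step 2: hiding a small part of the perturbation.* Let $R$ be the rotation through $c_*\rho/3$ about an axis perpendicular to $gn$. It moves every point by at most $c_*\rho/3$. It moves every point within distance $1$ of $gn$ by at least a constant times $\rho$. Consequently, each vertex in the support of $z$ is at distance at least $c\rho$ from the set $R\Omega$.

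Around these vertices $P$, choose disjointly supported bumps $\psi_P$ with $\psi_P(P)=1$ and $\|\psi_P\|_r\le C\rho^{-r}$. Their supports can be taken to avoid $R\Omega$ and the other vertices. For an integer $m$, put
$$y=\frac1m\sum_Pz(P)\psi_P .$$
Then $y=z/m$ on $\Omega$, and $y=0$ on $R\Omega$. Also $\|y\|_r\le C(h/\rho)^r/m$. We can therefore choose $m\le C(h/\rho)^r$ so that $\|y\|_r\le\mu$.

*Step 3: telescoping.* Let $v_i=v_0+(i/m)z$. For $0\le i<m$, the signals $\pi_{R^{-1}}v_i$ and $\pi_{R^{-1}}(v_i+y)$ lie in the unit ball. They have the same samples, and hence the same continuation $F$.

Rotating them by $R$ gives the samples of $v_i$ and $v_{i+1}$, respectively. So both $\mathcal A(v_i)$ and $\mathcal A(v_{i+1})$ lie within $\varepsilon_{\rm eq}$ of $F(R^{-1}g)$. Summing over $i$ and using (9), we obtain
$$2m\,\varepsilon_{\rm eq}\ge c_1h^{r-D}/2 .$$
Since $m\le C(h/\rho)^r$, this gives $\varepsilon_{\rm eq}\ge c\rho^rh^{-D}$. ∎

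### Interpolation of the Output

**Lemma 5.** *Fix $k,m\ge1$. Let $\rho\le a\le b$ and $a^2bN\ge\rho^2$, with $b$ sufficiently small. There are base frames and a linear interpolation $J$, using boundedly many entries per value, such that*
$$\|JU\|_0\le C\max|U|,\qquad \|J[f|_\Gamma]-f\|_0\le C(a^k+b^m)\|f\|_{k,m}.$$
*If $a=b$, then also $\|J[f|_\Gamma]-f\|_0\le Ca^k\|f\|_k$.*

**Proof.** Put $A=8Ka\ge8\lambda$. Choose a maximal $A$-separated set on the sphere, and a frame $u_y$ over each of its points $y$. The open caps of radius $A/2$ about these points are disjoint. Each contains $m_y\ge c(a/\rho)^2$ cell centers, since the $\lambda$-caps about the centers cover the concentric cap of radius $A/4$.

Number these centers by $j=0,\dots,m_y-1$. If the $j$th is $u_yH(x)n$, give it the base frame
$$u_yH(x)Z\big(2\pi j/(m_yN)\big).$$
Choose all other base frames arbitrarily.

Every $oZ_i$ is within $O(\rho)$ of a node. Hence $u_yZ(t)$ is within $O(a)$ of a node whenever $t$ is a multiple of $2\pi/(m_yN)$. This spacing is $O(b)$, by the hypothesis on $a^2bN$. Every frame is within $A$ of a frame over some $y$. By bi-invariance of the metric, we conclude:

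$$\text{for every }u\in G\text{ there is }|t|\le Cb\text{ such that }uZ(t)\text{ is within }Ca\text{ of a node.} \tag{10}$$

Fix points $(x_j',t_j')$ in the unit ball that admit unique interpolation of degree $k+m$, and a large constant $K'$. Given $u$, apply (10) to each frame $u\kappa(K'ax_j',K'bt_j')$. Use the chart $u\kappa(x,t)$, with rescaled coordinates $(x/(K'a),\,t/(K'b))$. Since $a\le b$, the resulting nodes are within $C/K'$ of the points $(x_j',t_j')$.

For large fixed $K'$, these nodes admit interpolation with bounded Lagrange coefficients. Define $JU(u)$ as the value of this interpolant at the origin. Selecting the first admissible nodes in a fixed order makes $JU$ measurable. The first bound follows.

Since $J$ reproduces polynomials in the chart, it remains to approximate $f$ by a polynomial on the box $|x|\le Ca$, $|t|\le Cb$. In this chart, $\partial_t=X_3$. Expand $f$ in $x$ to degree $k-1$, and then expand each coefficient in $t$ to degree $m-1$. The total remainder is $O((a^k+b^m)\|f\|_{k,m})$. If $a=b$, an ordinary Taylor expansion gives the last claim. ∎

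**Proof of Theorem 5.** (a) Take $b=\rho^\theta$ and an integer $m\ge r/\theta$. Then $\rho\le a\le b$ for small $\rho$, $a^2bN\ge\rho^2$, and $b^m\le\rho^r$.

For $\widetilde T$, estimate (4) gives $\|Ts\|_{r-D,m}\le C$. Lemma 5 and Theorem 2 then give
$$\|J\widetilde TI-Ts\|_0\le Ca^{r-D}.$$
Together with (3), this bounds $\varepsilon_{\rm eq}$.

For $\widetilde T_h$, estimate (4) with $q=r+D$ gives $\|Tv\|_{r,m}\le Ch^{-D}$. Lemma 5 and (7) give
$$\|J\widetilde T_hI-TS_hs\|_0\le Ca^rh^{-D},$$
and the argument of Theorem 3 applies. The claim about pooling follows by integrating these two estimates against Haar measure.

(b) Apply Lemma 5 with $a=b=\delta$ and $k=r-D$. Since $\|Tf\|_{r-D}\le C$, the upper bound follows from Theorem 2.

For the converse, $|\Gamma|\le CN/\rho^2$. By volume, some ball in $G$ of radius $c(\rho^2/N)^{1/3}$ contains no node. By separation, the same is true of a ball of radius $c_*\rho/2$, centered over a point at that distance from a vertex. So there is a ball of radius $c\delta$ without nodes. Call its center $u$.

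Choose a rescaled bump $f$ supported in this ball, with $\|f\|_r\le1$ and $|X_1^Df(u)|\ge c\delta^{r-D}$. Both $f$ and $-f$ have zero samples, so they have the same continuation $F_0$. Take any $g\in\Gamma$ and $R=gu^{-1}$. The definitions of the two errors give, for both signs,
$$|F_0(u)\mp X_1^Df(u)|\le\varepsilon_{\rm eq}+\varepsilon_{\rm ap}.$$
Hence $\varepsilon_{\rm eq}+\varepsilon_{\rm ap}\ge c\delta^{r-D}$. ∎
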